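# An elementary proof of the $\mathbb L^p$ rates of wavelet block thresholding in random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Chesneau's upper bounds for the $\mathbb L^p$ risk, $1<p<\infty$, of the BlockShrink estimator in Gaussian regression with random design. As in the original theorem, the design density is known and bounded away from zero, and the regression function is bounded and lies in a Besov ball $B^s_{\pi,r}(R)$ with $s>1/2+1/\pi$. The noise on a block is controlled by a second-order Taylor expansion and by Markov's inequality applied to one explicit product. No empirical process theory, Gaussian concentration or general thresholding theorem is used.

**Key Words:** Block thresholding, random design, $\mathbb L^p$ risk, Besov balls, method of mixtures.

**AMS subject classification:** Primary: 62G08; Secondary: 62G20, 60E15.

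## 1 Motivation

Consider the regression model

$$Y_i=f(X_i)+z_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i$ are i.i.d. with a known density $g$ on $[0,1]$. The $z_i$ are i.i.d. standard Gaussian variables, independent of the $X_i$. An estimator $\hat f$ of the bounded function $f$ is judged by its risk $\mathbb E\|\hat f-f\|_p^p$.

Thresholding wavelet coefficients one at a time at the universal level costs a logarithmic factor in the rate. Hall, Kerkyacharian and Picard (1998) and Cai (1999) showed that thresholding in blocks can remove this factor for $p=2$, and Chicken (2007) treated the uniform random design. The $\mathbb L^p$ form of the procedure goes back to Picard and Tribouley (2000). Its rates in the model (1.1) were obtained by Chesneau (2006, Theorem 3.1).

Chesneau's proof has three parts. A general theorem (see Chesneau, 2008) reduces the result to moment bounds and a deviation bound for blocks. The moment bounds come from another paper (Chesneau, 2007a). The deviation bound is proved by separating the fluctuations of the design from those of the noise. This step uses Talagrand's inequality twice, Gaussian concentration conditionally on the design, and inequalities of Khintchine, Rosenthal and Hoeffding. The journal version (Chesneau, 2007b), stated for $p\ge2$, follows the same route. We know of no other proof.

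The proof given here replaces all three parts. The design and the noise are handled together by a bound on the Laplace transform near the origin. That bound gives the moments immediately. It also gives the deviation bound, for all $p$ at once, through Proposition 3.1, which is the main simplification. The rates then follow from a deterministic inequality on one block and a summation over levels.

Several ideas are borrowed. Averaging exponentials of linear forms before applying Markov's inequality is the method of mixtures (Robbins, 1970). Hsu, Kakade and Zhang (2012) use a Gaussian mixture to bound the Euclidean norm of a sub-Gaussian vector, and Bahmani (2025) develops a related method for general norms. Our mixture is a sparse product, like those used in signal detection by Ingster (1997). It is carried by bounded integer vectors, so a local Laplace bound suffices. Under a global Laplace bound, an inequality like Proposition 3.1 also follows from majorizing measure theory (Talagrand, 1987), so its interest lies in the proof. The rest of the argument follows the oracle approach of Cai (1999) and the level-by-level analysis of Donoho et al. (1996). For Euclidean one-block inequalities without normality, see Brown, Cai and Zhou (2010, Lemma 6) and Klopp and Noskov (2026, Lemma C.1).

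Section 2 introduces the basis, the function classes and the estimator. Section 3 states and proves the theorem.

## 2 Methodology

We write $\|\cdot\|_p$ for the norm of $\mathbb L^p([0,1])$ and $|\cdot|_p$ for the $\ell_p$ norm of a vector. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x_+=x\vee0$. We write $a\asymp b$ when $a/b$ stays between two positive constants.

### 2.1 Wavelet bases and Besov spaces

We use the compactly supported wavelets on $[0,1]$ of Cohen, Daubechies and Vial (1993). They are denoted by $\phi_{j,k}$ and $\psi_{j,k}$, with $j\ge\tau$ and $k\in\Delta_j=\{0,\dots,2^j-1\}$. Two standard properties are needed.

- For each $l\ge\tau$, the $\phi_{l,k}$ together with the $\psi_{j,k}$, $j\ge l$, form an orthonormal basis of $\mathbb L^2([0,1])$.
- There is a constant $\omega$ such that the following bounds hold, and likewise for $\phi$:

$$\sup_x\sum_{k\in\Delta_j}|\psi_{j,k}(x)|\le\omega2^{j/2},\qquad \|\psi_{j,k}\|_1\le\omega2^{-j/2}. \tag{2.1}$$

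Integrating Hölder's inequality $|\sum_ku_k\psi_{j,k}|^p\le(\sum_k|\psi_{j,k}|)^{p-1}\sum_k|u_k|^p|\psi_{j,k}|$ gives

$$\Big\|\sum_{k\in\Delta_j}u_k\psi_{j,k}\Big\|_p\le\omega2^{j(\frac12-\frac1p)}|u|_p, \tag{2.2}$$

and likewise for $\phi$.

Put $\alpha_{j,k}=\int_0^1f\phi_{j,k}$, $\beta_{j,k}=\int_0^1f\psi_{j,k}$ and $\beta_j=(\beta_{j,k})_{k\in\Delta_j}$, with the convention $\beta_{\tau-1}=(\alpha_{\tau,k})_{k\in\Delta_\tau}$. For $1\le\pi,r\le\infty$, the Besov ball $B^s_{\pi,r}(R)$ consists of the functions for which the sequence

$$\rho_j=2^{j(s+\frac12-\frac1\pi)}|\beta_j|_\pi,\qquad j\ge\tau-1,$$

satisfies $|\rho|_r\le R$. Since $|\beta_j|_p\le2^{j(1/p-1/\pi)_+}|\beta_j|_\pi$, every such function obeys

$$2^{j(\frac12-\frac1p)}|\beta_j|_p\le R2^{-j\sigma},\qquad\text{where }\ \sigma=s-\Big(\frac1\pi-\frac1p\Big)_+. \tag{2.3}$$

### 2.2 BlockShrink procedures

**Definition 2.1.** *Fix $1<p<\infty$ and $\kappa>0$. Choose positive integers $j_1,j_2,L$ with*

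$$2^{j_1}\asymp(\ln n)^{p/2},\qquad2^{j_2}\asymp\sqrt{n/\ln n},\qquad L\asymp(\ln n)^{\frac p2\vee1}.$$

*For $j_1\le j\le j_2$, let $\mathcal P_j$ be the partition of $\Delta_j$ into consecutive blocks of length $L$, the last one possibly shorter. Set*

$$\hat\alpha_{j,k}=\frac1n\sum_{i=1}^n\frac{Y_i\phi_{j,k}(X_i)}{g(X_i)},\qquad\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\frac{Y_i\psi_{j,k}(X_i)}{g(X_i)},\qquad\lambda=\frac{\kappa L^{1/p}}{\sqrt n}.$$

*For $B\in\mathcal P_j$, write $\hat\beta_B=(\hat\beta_{j,k})_{k\in B}$ and $\beta_B=(\beta_{j,k})_{k\in B}$. The BlockShrink estimator is*

$$\hat f=\sum_{k\in\Delta_{j_1}}\hat\alpha_{j_1,k}\phi_{j_1,k}+\sum_{j=j_1}^{j_2}\sum_{B\in\mathcal P_j}1_{\{|\hat\beta_B|_p\ge\lambda\}}\sum_{k\in B}\hat\beta_{j,k}\psi_{j,k}.$$

This is the estimator of Chesneau (2006), with the rounding of block lengths made explicit. Short blocks must be allowed, because for $p<2$ the first levels contain fewer than $L$ coefficients.

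## 3 Minimax results over Besov balls

**Theorem 3.1** (Chesneau, 2006)**.** *Let $1<p<\infty$, $1\le\pi,r\le\infty$, $s>\frac12+\frac1\pi$ and $R,C_*,c_*>0$. Put*

$$\alpha_1=\frac s{2s+1},\qquad\alpha_2=\frac{s-\frac1\pi+\frac1p}{2(s-\frac1\pi)+1},\qquad\epsilon=\pi s+\frac{\pi-p}2.$$

*In the model (1.1), assume that $g\ge c_*$ on $[0,1]$. For each sufficiently large $\kappa$ there is a constant $C$ such that, for all large $n$, uniformly over $f\in B^s_{\pi,r}(R)$ with $\|f\|_\infty\le C_*$,*

$$\mathbb E\|\hat f-f\|_p^p\le C\begin{cases}n^{-\alpha_1p}&\text{if }\pi\ge p,\\[2pt](\frac{\ln n}n)^{\alpha_1p}&\text{if }\pi<p\text{ and }\epsilon>0,\\[2pt](\frac{\ln n}n)^{\alpha_2p}&\text{if }\epsilon<0,\\[2pt](\frac{\ln n}n)^{\alpha_2p}(\ln n)^{(p-\frac\pi r)_+}&\text{if }\epsilon=0.\end{cases}$$

The proof gives a little more.

1. The required size of $\kappa$ depends only on $p$, $C_*$, $c_*$ and the constants in the choice of $L$. It does not depend on $s,\pi,r,R$. As in the original theorem, $g$ need not be bounded above.

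2. In the second case, the factor $(\ln n)^{\alpha_1p}$ can be lowered to $(\ln n)^{\gamma p/(2s+1)}$, where $\gamma=(\frac p2\vee1)(\frac1\pi-\frac1p)<s$. For $p=2$ this is the exponent found by Cai (1999) for equispaced design.

3. The only properties of the law of $z_1$ that are used are $\mathbb Ez_1=0$ and $\mathbb E(z_1^2e^{|z_1|})<\infty$. The theorem holds for any such i.i.d. noise, with $\kappa$ and $C$ depending also on this last quantity.

### 3.1 Proofs

**Preliminary remarks.** The letter $C$ denotes constants that may change from line to line. They may depend on the basis and on the fixed parameters of Definition 2.1 and Theorem 3.1, but not on $n,j,f$ or $g$. The same applies to the meaning of "$n$ large". We set

$$Z=C_*+|z_1|,\qquad v=\frac{\mathbb E(Z^2e^Z)}{2c_*}.$$

**Lemma 3.1.** *Assume that $\|f\|_\infty\le C_*$ and $g\ge c_*$. For $n$ large and $j_1\le j\le j_2$, the vector $\xi=\sqrt n(\hat\beta_{j,k}-\beta_{j,k})_{k\in\Delta_j}$ satisfies*

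$$\mathbb Ee^{\langle a,\xi\rangle}\le e^{v|a|_2^2}\qquad\text{whenever }|a|_\infty\le L. \tag{3.1}$$

*So does the vector $\sqrt n(\hat\alpha_{j,k}-\alpha_{j,k})_{k\in\Delta_j}$.*

**Proof.** Let $h=\sum_ka_k\psi_{j,k}$ and $W_i=Y_ih(X_i)/(\sqrt n\,g(X_i))$. Then $\langle a,\xi\rangle=\sum_i(W_i-\mathbb EW_i)$. By (2.1), for $n$ large,

$$\frac{|h|}{\sqrt n\,g}\le\frac{\omega L2^{j_2/2}}{c_*\sqrt n}\le1,$$

so $|W_1|\le|Y_1|\le Z$. Since $Z$ is independent of $X_1$ and $\|h\|_2=|a|_2$,

$$\frac12\mathbb E\big(W_1^2e^{|W_1|}\big)\le\frac{\mathbb E(Z^2e^Z)}{2n}\int_0^1\frac{h^2}g\le\frac{v|a|_2^2}n.$$

Taylor's formula gives $e^w\le1+w+\frac12w^2e^{|w|}$. Hence

$$\mathbb Ee^{W_1}\le1+\mathbb EW_1+\frac{v|a|_2^2}n\le\exp\Big(\mathbb EW_1+\frac{v|a|_2^2}n\Big).$$

The $W_i$ are i.i.d., so (3.1) follows. The argument for $\phi$ is identical. $\square$

The next statement turns (3.1) into a deviation bound, with no independence assumption on the coordinates. It is proved at the end of the section.

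**Proposition 3.1.** *Let $p,A\ge1$, let $v>0$, and let $L$ be a positive integer. Put $\mu=2A+p+v+1$. If a random vector $\xi$ has at most $L$ coordinates and satisfies (3.1), then*

$$\mathbb P\big(|\xi|_p\ge2\mu L^{1/p}\big)\le\exp\big(-(A-1)L^{\frac2p\wedge1}\big).$$

**Proof of Theorem 3.1.** Taking for $a$ a coordinate vector and its opposite in (3.1) gives $\mathbb Ee^{|\xi_k|}\le2e^v$. Thus, for $j_1\le j\le j_2$,

$$\mathbb E|\hat\beta_{j,k}-\beta_{j,k}|^{2p}\le Cn^{-p},\qquad\mathbb E|\hat\alpha_{j_1,k}-\alpha_{j_1,k}|^p\le Cn^{-p/2}. \tag{3.2}$$

Since $L^{(2/p)\wedge1}\asymp\ln n$, we can fix $A$ so that $(A-1)L^{(2/p)\wedge1}\ge p\ln n$. Take any $\kappa\ge4\mu$. For a block $B$, put $\eta_B=\hat\beta_B-\beta_B$. Lemma 3.1 shows that Proposition 3.1 applies to $\sqrt n\,\eta_B$, so

$$\mathbb P(|\eta_B|_p>\lambda/2)\le n^{-p}. \tag{3.3}$$

• **Bound for one block.** The error on $B$ is $D_B=\hat\beta_B1_{\{|\hat\beta_B|_p\ge\lambda\}}-\beta_B$. Thresholding moves $\hat\beta_B$ by at most $\lambda$, so $|D_B|_p\le|\eta_B|_p+\lambda$.

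If $|\eta_B|_p>\lambda/2$, this gives $|D_B|_p\le3|\eta_B|_p$.

If $|\eta_B|_p\le\lambda/2$, it gives $|D_B|_p\le2\lambda$. In this case we also have $|D_B|_p\le|\beta_B|_p$. Indeed, there is equality for a discarded block, while a retained block satisfies $|D_B|_p=|\eta_B|_p\le\lambda/2\le|\beta_B|_p$.

By the Cauchy–Schwarz inequality on each coordinate, (3.2) and (3.3),

$$\begin{aligned}\mathbb E|D_B|_p^p&\le2^p(|\beta_B|_p\wedge\lambda)^p+3^p\,\mathbb E\big(|\eta_B|_p^p1_{\{|\eta_B|_p>\lambda/2\}}\big)\\&\le2^p(|\beta_B|_p\wedge\lambda)^p+C\,\mathrm{Card}(B)\,n^{-p}.\end{aligned} \tag{3.4}$$

• **Decomposition of the risk.** Define

$$T_j=2^{j(\frac12-\frac1p)}\Big(\sum_{B\in\mathcal P_j}(|\beta_B|_p\wedge\lambda)^p\Big)^{1/p}.$$

By (2.2) and (2.3), the wavelet series of $f$ converges in $\mathbb L^p$. Apply Minkowski's inequality across levels, then (2.2) on each level. We use (3.2) for the scaling coefficients, (3.4) for $j_1\le j\le j_2$, and (2.3) for $j>j_2$. This gives

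$$\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le C\Big(\frac{2^{j_1/2}}{\sqrt n}+\sum_{j=j_1}^{j_2}\Big(T_j+\frac{2^{j/2}}n\Big)+2^{-j_2\sigma}\Big).$$

A level with $2^j<L$ has a single block, so there $T_j\le2^{j/2}\lambda$. Let $J=\{j:j_1\le j\le j_2,\ 2^j\ge L\}$. Then

$$\big(\mathbb E\|\hat f-f\|_p^p\big)^{1/p}\le C(\mathcal Q+\mathcal S), \tag{3.5}$$

where

$$\mathcal Q=\frac{2^{j_1/2}}{\sqrt n}+\sqrt L\,\lambda+\frac{2^{j_2/2}}n+2^{-j_2\sigma},\qquad\mathcal S=\sum_{j\in J}T_j.$$

Put $d=s+\frac12-\frac1\pi$. The hypothesis on $s$ says that $d>1$. When $\pi<p$, direct computation gives

$$\alpha_2=\frac\sigma{2d},\qquad\alpha_2-\alpha_1=\frac\epsilon{p\pi d(2s+1)},\qquad\sigma-\frac\epsilon p=d\Big(1-\frac\pi p\Big). \tag{3.6}$$

Note also that $\epsilon\le0$ forces $p\ge\pi(2s+1)>\pi\vee2$, and therefore $\lambda\asymp\sqrt{\ln n/n}$.

• **Bound for the term $\mathcal Q$.** Let $\alpha=\alpha_1$ if $\epsilon>0$, and $\alpha=\alpha_2$ otherwise. If $\pi\ge p$, then $\alpha=\alpha_1=\sigma/(2s+1)$. If $\pi<p$, then $\alpha=\alpha_1\wedge\alpha_2\le\sigma/(2d)$ by (3.6). In both cases $\alpha<1/2$ and $\alpha<\sigma/2$.

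Up to powers of $\ln n$, the first three terms of $\mathcal Q$ are $O(n^{-1/2})$ and the last is $O(n^{-\sigma/2})$. Hence $\mathcal Q^p\le Cn^{-\alpha p}$, which is within the claimed bound in all four cases.

• **Bound for the term $\mathcal S$.** For $j\in J$ we have

$$\text{(a) }\ T_j\le C\sqrt{2^j/n},\qquad\text{(b) }\ T_j\le R2^{-j\sigma},\qquad\text{(c) }\ T_j\le\lambda^{1-\frac\pi p}\,2^{-j\epsilon/p}\rho_j^{\pi/p}\ \text{ if }\pi<p.$$

For (a), bound each minimum by $\lambda$ and note that there are at most $2^{j+1}/L$ blocks. For (b), bound each minimum by $|\beta_B|_p$ and use (2.3). For (c), use

$$(|\beta_B|_p\wedge\lambda)^p\le\lambda^{p-\pi}|\beta_B|_p^\pi\le\lambda^{p-\pi}|\beta_B|_\pi^\pi,$$

sum over $B$, and observe that $|\beta_j|_\pi=2^{-jd}\rho_j$ and $\pi d+1-p/2=\epsilon$.

In the first three cases below, we split $\mathcal S$ according to whether $2^j\le x$ or $2^j>x$. Each part is bounded by a geometric series, since $\rho_j\le R$.

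∘ *Case $\pi\ge p$.* Take $x=n^{1/(2s+1)}$. Using (a) below $x$ and (b) above it,

$$\mathcal S\le C\big(\sqrt{x/n}+x^{-s}\big)\le Cn^{-\alpha_1}.$$

∘ *Case $\pi<p$ and $\epsilon>0$.* Take $x=(nL^{2/\pi-2/p})^{1/(2s+1)}$. Using (a) below $x$ and (c) above it,

$$\mathcal S\le C\big(\sqrt{x/n}+\lambda^{1-\frac\pi p}x^{-\epsilon/p}\big).$$

The two terms have the same order, because $\frac12+\frac\epsilon p=\frac{\pi(2s+1)}{2p}$. Hence

$$\mathcal S\le Cn^{-\alpha_1}(\ln n)^{\gamma/(2s+1)},\qquad\gamma=\Big(\frac p2\vee1\Big)\Big(\frac1\pi-\frac1p\Big).$$

If $p\ge2$, then $\gamma=s-\epsilon/\pi<s$. If $p<2$, then $\gamma<1/\pi<s$. In either case $\mathcal S\le C(\ln n/n)^{\alpha_1}$.

∘ *Case $\epsilon<0$.* Take $x=\lambda^{-1/d}$. Using (c) below $x$ and (b) above it, and then (3.6),

$$\mathcal S\le C\big(\lambda^{1-\frac\pi p}x^{-\epsilon/p}+x^{-\sigma}\big)=2C\lambda^{2\alpha_2}\le C\Big(\frac{\ln n}n\Big)^{\alpha_2}.$$

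∘ *Case $\epsilon=0$.* Here $1-\pi/p=2\alpha_2$ by (3.6). Since $\mathrm{Card}(J)\le C\ln n$ and $|\rho|_r\le R$, (c) and Hölder's inequality give

$$\mathcal S\le\lambda^{2\alpha_2}\sum_{j\in J}\rho_j^{\pi/p}\le C\Big(\frac{\ln n}n\Big)^{\alpha_2}(\ln n)^{1-\frac\pi{pr}}.$$

Inserting these bounds into (3.5) and taking $p$-th powers proves the theorem. $\square$

**Proof of Proposition 3.1.** Define $\theta$ by $\theta L=L^{(2/p)\wedge1}$, and let

$$M=\prod_k\Big(1+\theta\sum_{t\in\mathbb Z,\ 1\le|t|\le L}e^{t\xi_k-(v+1)t^2}\Big).$$

We show that $M$ has a small mean but is large whenever $|\xi|_p$ is large.

• **Upper bound for $\mathbb EM$.** Expanding the product gives

$$M=\sum_a\theta^{\mathrm{Card}\{k:\,a_k\ne0\}}\,e^{-|a|_2^2}\,e^{\langle a,\xi\rangle-v|a|_2^2},$$

where $a$ runs over the integer vectors with $|a|_\infty\le L$. By (3.1), the last factor has mean at most $1$. Factorizing again and using $2\sum_{t\ge1}e^{-t^2}<1$, we get

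$$\mathbb EM\le\Big(1+2\theta\sum_{t\ge1}e^{-t^2}\Big)^L\le e^{\theta L}. \tag{3.7}$$

• **Lower bound for $M$.** Put $t_k=\lfloor|\xi_k|/\mu\rfloor\wedge L$ and $u_k=t_k^p\wedge L$. Then $\theta u_k\le t_k^2$. For $p\le2$, this holds because $\theta=1$ and $t_k$ is a nonnegative integer. For $p>2$, it holds because $u_k\le(t_k^p)^{2/p}L^{1-2/p}$.

Suppose that $t_k\ge1$. We use in turn $e^y\le1+ye^y$, then $At_k^p\le e^{(A+p)t_k^2}$, and finally $\mu t_k\le|\xi_k|$:

$$e^{A\theta u_k}\le1+\theta At_k^pe^{At_k^2}\le1+\theta e^{(2A+p)t_k^2}\le1+\theta e^{t_k|\xi_k|-(v+1)t_k^2}.$$

The right side is at most the $k$-th factor of $M$, as one sees by keeping only the term $t=t_k\,\mathrm{sign}(\xi_k)$. If $t_k=0$, then $e^{A\theta u_k}=1$ is also at most that factor. Therefore

$$M\ge\exp\Big(A\theta\sum_ku_k\Big). \tag{3.8}$$

• **Conclusion.** Suppose that $|\xi|_p\ge2\mu L^{1/p}$. Rounding down changes each $|\xi_k|/\mu$ by less than $1$, and there are at most $L$ coordinates. The triangle inequality in $\ell_p$ thus gives $\sum_k\lfloor|\xi_k|/\mu\rfloor^p\ge L$. Since $u_k=\lfloor|\xi_k|/\mu\rfloor^p\wedge L$, it follows that $\sum_ku_k\ge L$. By (3.8), Markov's inequality and (3.7),

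$$\mathbb P\big(|\xi|_p\ge2\mu L^{1/p}\big)\le\mathbb P\big(M\ge e^{A\theta L}\big)\le e^{-(A-1)\theta L}.\qquad\square$$
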